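# How Many Linear Regions Can Survive Pruning? From Matrix Ranks to Network Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning a neural network leaves a graph of surviving connections, known as a mask. Cai et al. bound the number of linear regions of a pruned rectifier network through the ranks of its weight matrices. That leaves open how many regions a given mask can actually support. We answer this question up to a logarithmic factor in the exponent for every layered mask, with regions counted as activation patterns and the surviving parameters unrestricted. We define the *flow rank* $\tau$ of a mask, which a linear program approximates within a factor of two. With $N$ neurons, the maximum number of regions lies between $2^{\Omega(\tau)}$ and $(eN/\tau)^{4\tau}$, and the lower bound needs only two incoming weights per neuron. Hence, with $n$ inputs and $L$ layers of width $n$, *every* mask whose weight matrices keep two entries per row and column supports $2^{\Omega(nL)}$ regions. For such masks, the rank bound can be improved by at most a constant factor in the exponent. Conversely, for fixed $n$, some full-rank masks that keep more than half of the weights support only polynomially many regions in $L$.

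## 1 Introduction

Upper bounds on the number of linear regions apply to any network we are given. Lower bounds usually apply to networks that we get to design. The distinction matters little when all connections are present, since we can ignore those we do not need. After pruning, however, the connections that our design calls for may be gone.

On the side of upper bounds, we know how to apply the theory of hyperplane arrangements [20] one layer at a time [13]. We also know that narrow layers [10] and inactive neurons [16] reduce the dimension available to later layers. Cai et al. [2] bring sparsity into this picture through the rank of each pruned weight matrix, and they use the resulting bound to decide how much to prune from each layer. But a matrix can lose almost all of its entries and keep its rank. That raises a first question: **how much room is left below a bound based on ranks?**

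On the side of lower bounds, the standard technique is to fold the input space repeatedly [11,18,1,16]. Each fold splits a signal among a few neurons and recombines it right away, which requires short cycles in prescribed places. A very sparse random mask has few short cycles, and other masks have none. Some results address particular kinds of sparsity. Xiong et al. [19] count the regions of convolutional networks, and Price and Tanner [12] bound the length of trajectories in sparse random networks. We refer to [8] for a survey. To our knowledge, these results leave a second question unanswered: **which masks can turn depth into exponentially many regions?**

We approach both questions by following disjoint paths through the whole network. What matters is how often these paths can be forced to leave a fixed choice of one parent per neuron. Our contributions, which hold for layered networks of any depth, widths, and input dimension, are the following:

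(i) We define the flow rank $\tau$ of a mask and approximate it within a factor of two by linear programming (Section 3).

(ii) We prove that every mask supports $2^{\Omega(\tau)}$ linear regions, using at most two incoming weights per neuron. This is our main result (Section 4).

(iii) We prove that no choice of parameters yields more than $(eN/\tau)^{4\tau}$ regions with $N$ neurons (Section 5).

(iv) For constant width equal to the input dimension, we show that the bound in [2] has the right exponent up to a constant factor on regular masks of degree at least two and on random masks of sufficient density, but not on all full-rank masks (Section 6).

These results concern the maximum over all parameters. Typical initializations produce far fewer regions [7].

## 2 Notation

A *mask* $G$ is a directed graph with vertices $V_0\cup V_1\cup\dots\cup V_L$ and with edges going only from one layer to the next. The $n_0$ vertices of $V_0$ are the inputs, and the other $N$ vertices are the neurons. We call $u$ a *parent* of $v$ if $uv$ is an edge. A *submask* is obtained by deleting edges.

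In a network on $G$, each input $u$ has output $h_u=x_u$, and each neuron $v$ computes
$$g_v=b_v+\sum_{uv\in G}w_{uv}h_u,\qquad h_v=\max\{0,g_v\}.$$
Weights and biases are arbitrary reals. Following [2], we identify a *linear region* with an activation pattern of full dimension, that is, with a vector of signs of the $g_v$ attained at an input where no $g_v$ vanishes. Let $R(G)$ be the maximum number of regions of a network on $G$. We take $x\in\mathbb R^{n_0}$. Any domain with nonempty interior gives the same maximum, since we can rescale and shift the first layer.

Let $r$ be the size of a maximum matching between $V_0$ and $V_1$. We assume $r\ge1$. That matching alone supports $2^r$ regions.

Finally, let $\Phi(n,k)=\sum_{i\le k}\binom ni$. Counting subsets of a disjoint union gives
$$\Phi(n,k)\,\Phi(n',k')\le\Phi(n+n',k+k').\tag{1}$$

## 3 The Flow Rank of Pruned Neural Networks

We assemble the parameter that replaces the ranks from the following pieces.

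**(i) The Linkage:** A *linkage* is a set of vertex-disjoint directed paths, each going from an input to a neuron in any layer. The paths begin at its *sources* and end at its *terminals*. We identify a linkage with its set of edges. Intuitively, each path carries one dimension of the input.

**(ii) The Backbone:** A neuron with a single parent cannot fold its input. We therefore discount one parent per neuron. A *backbone* is a set of edges in which no edge leaves an input and no two edges enter the same neuron. It plays a role similar to that of heavy edges in tree decompositions [17].

**(iii) The Flow Rank:** With $F$ ranging over backbones and $P$ over linkages, the *flow rank* of $G$ is
$$\tau=\min_F\max_P|P\setminus F|.$$
We have $r\le\tau\le N$. If $L=1$, then $\tau=r$ is the generic rank of the weight matrix [5]. In general, $\tau$ is at most the sum of the generic ranks of the layers, since a linkage uses a matching in each layer.

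**(iv) The Linear Program:** A *flow* assigns a value $f_{uv}\ge0$ to each edge. Let $f_v$ denote the inflow of $v$ if it is a neuron and its outflow if it is an input. We require that $f_v\le1$ for all $v$ and that the outflow of a neuron not exceed its inflow. By the integrality of network flows, the flows form the convex hull of the linkages. Define
$$\kappa=\max_f\ \sum_{v\in V_1}f_v+\sum_{v\in V_2\cup\dots\cup V_L}\Big(f_v-\max_uf_{uv}\Big),$$
with an empty maximum read as zero. This is a linear program whose size is linear in that of $G$.

**Lemma 1.** $\kappa\le\tau\le2\kappa$.

*Proof.* For a fixed flow, the objective is the minimum over backbones $F$ of the total flow on edges outside $F$. Exchanging maximum and minimum gives $\kappa\le\tau$.

By the minimax theorem, there is a random backbone $F$ with $\mathbb E|P\setminus F|\le\kappa$ for every linkage $P$. The edges that belong to $F$ with probability greater than $1/2$ form a backbone $F^*$. Every other edge is outside $F$ with probability at least $1/2$. Hence $|P\setminus F^*|\le2\kappa$ for every $P$. ∎

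We can now state the main theorem.

**Theorem 1.** *Let $c=10^{-8}$. Every mask $G$ with $N$ neurons and flow rank $\tau$ satisfies*
$$2^{c\tau}\le R(G)\le\Phi(3N,4\tau)\le(eN/\tau)^{4\tau}.$$
*Moreover, the lower bound holds for a submask in which every neuron has at most two parents.*

We have not optimized $c$. Up to constant factors, neither exponent can be improved as a function of $N$ and $\tau$. A matching with $\tau$ edges, padded with isolated neurons, has exactly $2^\tau$ regions. In turn, $\tau$ inputs that each feed their own $N/\tau$ neurons support $(1+N/\tau)^\tau$ regions.

## 4 Creating Linear Regions on Any Mask

Our construction makes each neuron behave like an AND gate whose inputs may be negated. A signal travels along a path if the other input of each gate lets it through, and we obtain one region for each linkage whose paths all carry a signal.

The ideas come from path sensitization [14] and hazards [9] in switching circuits. With unbiased random negations, a gate offers two routes and lets each through half of the time. That is the critical case of random Boolean networks [4]. Our task is to do strictly better than this on an arbitrary graph.

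In items (i)–(iii), let $H$ be a mask in which every neuron has at most two parents. A neuron with two parents is a *merge*, and $m(P)$ is the number of merges on a linkage $P$. With $\lambda=1.01$, define
$$Z(H,A,S)=\sum_P(\lambda/2)^{m(P)},$$
where $P$ ranges over the linkages of $H$ with sources $A$ and terminals $S$. We first show that a large $Z$ yields many regions. In item (iv) we find a submask of $G$ with large $Z$.

### (i) From Linkages to Regions

Give every neuron an extra outgoing *stub*, which is a fictitious edge that feeds nothing. A *design* assigns to every edge and stub $e$ a *label* $s_e\in\{0,1\}$ and an *exponent* $k_e$, subject to three rules:

- Stubs have label 1.
- The exponents are distinct positive powers of 4.
- Edges and stubs leaving an earlier layer have larger exponents than those leaving a later layer.

For a small $t>0$ and for $e$ leaving $u$, define
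$$\theta_e=\begin{cases}t^{-k_e}\,h_u&\text{if }s_e=0,\\ t^{-k_e}(1-h_u)&\text{if }s_e=1.\end{cases}$$
The network of the design is given by
$$g_v=1-\sum_{e\text{ entering }v}\theta_e,\tag{2}$$
except that $g_v=-1$ if $v$ has no parents. For inputs in $[0,1]$, all outputs lie in $[0,1]$.

Fix a linkage $P$. For a vertex $u$ on $P$, its *exit* $e(u)$ is the edge of $P$ leaving $u$, or its stub if $u$ is a terminal. We write $k(u)=k_{e(u)}$.

Layer by layer, we define a bit $\xi_u$ for each vertex off $P$ and declare some edges outside $P$ to be *quiet*:

- If $u$ is off $P$, then $\xi_u=1$ exactly when $u$ has at least one parent and all edges entering $u$ are quiet.
- An edge $e$ leaving a vertex $u$ off $P$ is quiet if $s_e=\xi_u$.
- An edge $e\notin P$ leaving a vertex $u$ on $P$ is quiet if $s_e=s_{e(u)}$ and $k_e<k(u)$.

A *side edge* is an edge outside $P$ that enters a vertex on $P$. We call $P$ *feasible* if all its side edges are quiet.

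**Lemma 2.** *Fix a design and sets $A$ and $S$. For all sufficiently small $t$, the network (2) has at least as many regions as there are feasible linkages with sources $A$ and terminals $S$.*

*Proof.* Fix such a linkage $P$ and a vector $y\in[1/2,1]^S$. Consider the box of vectors $z$, indexed by the vertices on $P$, with $z_u=y_u$ at terminals and $t^{k(u)/2}\le z_u\le1$ elsewhere. Given $z$, clamp each vertex $u$ on $P$ to the output $h_u\in(0,1)$ for which $\theta_{e(u)}=z_u$. Set the other inputs to zero and evaluate the neurons off $P$ as usual.

We claim the following for every edge $e\notin P$, uniformly in $y$ and $z$ as $t\to0$:

(a) If $e$ is not quiet, then $\theta_e\to\infty$.

(b) If $e$ is quiet, then $\theta_e$ is a sum of boundedly many terms. Each is at most $t^{2k(w)/3}$ for some vertex $w$ on $P$ in a layer before the head of $e$.

We use induction on the layers. The claims for the edges entering a neuron $u$ off $P$ imply that $g_u<0$ if $\xi_u=0$ and that $g_u\to1$ if $\xi_u=1$.

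For (a), let $e$ leave $u$. If $u$ is off $P$, or if $s_e\ne s_{e(u)}$, then $t^{k_e}\theta_e\to1$. Otherwise $k_e\ge4k(u)$, and
$$\theta_e=t^{k(u)-k_e}z_u\ge t^{3k(u)/2-k_e}\to\infty.$$

For (b), there are three cases. If $u$ is on $P$, then $\theta_e=t^{k(u)-k_e}z_u$. If $\xi_u=0$, then $\theta_e=0$. If $\xi_u=1$, then $\theta_e$ is $t^{-k_e}$ times the sum of the $\theta_{e'}$ over the edges $e'$ entering $u$, all of which are quiet. Unrolling this recurrence writes $\theta_e$ as a sum of terms
$$t^{k(w)-k_{e_1}-\dots-k_{e_j}}\,z_w,$$
where $e_1,\dots,e_j=e$ is a path of quiet edges starting at a vertex $w$ on $P$. The exponents $k_{e_i}$ are distinct powers of 4 below $k(w)$, so their sum is less than $k(w)/3$. This proves (b).

Now let $uv$ be an edge of $P$. Let $\varepsilon_v$ be the value of $\theta$ on the side edge entering $v$, or zero if there is none. Since $P$ is feasible, (b) gives $\varepsilon_v=O(t^{8k(v)/3})$. Whatever the label of $e(v)$, we also have $1-h_v\ge t^{3k(v)/2}$. Therefore, for small $t$,
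$$z'_u:=1-h_v-\varepsilon_v\ \ge\ \tfrac12t^{3k(v)/2}\ \ge\ t^{2k(v)}\ \ge\ t^{k(u)/2},\tag{3}$$
and clearly $z'_u\le1$. Keeping the terminal coordinates fixed, the map $z\mapsto z'$ is continuous from the box to itself. By Brouwer's theorem it has a fixed point.

At the fixed point, the clamped outputs satisfy (2). They are therefore the true outputs at an input $x(P,y)$ supported on $A$. No preactivation vanishes there. The active neurons are those on $P$ and those with $\xi_u=1$, so the activation pattern does not depend on $y$.

Suppose that $P$ and $P'$ give the same pattern. That pattern defines an affine map from $\mathbb R^A$ to the outputs in $\mathbb R^S$. As $y$ varies, these outputs fill a box with nonempty interior. Since $|A|=|S|$, the map is bijective. The terminal outputs depend only on $y$, and so $x(P,y)=x(P',y)$.

By (3), at each neuron on $P$, the entering edge of $P$ has a strictly larger $\theta$ than the side edge. The same holds for $P'$. Tracing back from the terminals gives $P=P'$. ∎

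### (ii) A Random Design

Starting from a vertex $u$, move to the parent for as long as there is exactly one. The visited vertices form the *chain* of $u$, and the last one is its *root*. A root is either a merge or a vertex without parents. If $u$ lies on a path of a linkage, then so does its entire chain.

We order the exponents leaving each layer as follows. The stubs get the largest, in a fixed order. The edges entering neurons with one parent come next, also in a fixed order. The edges entering merges get the smallest, in a uniformly random order.

For each merge $v$, we name its parents $a(v)$ and $b(v)$ by the following rule:

- If their roots differ, the root of $b(v)$ is in a layer at least as late as the root of $a(v)$.
- If their roots coincide, the two chains separate at some vertex $w$. The edge from $w$ toward $b(v)$ has a larger exponent than the edge toward $a(v)$.

In the second case both edges enter neurons with one parent, so the names do not depend on the random order.

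Edges entering neurons with one parent get label 1. The edge from $a(v)$ to $v$ gets a uniformly random label. The edge from $b(v)$ to $v$ gets label 0 with probability $3/5$. All choices are independent.

Let $m_a(P)$ count the merges $v$ that $P$ enters from $a(v)$. Call a merge on $P$ *crowded* if the root of the tail of its side edge lies on a different path of $P$. Let $m_c(P)$ count the crowded merges.

**Lemma 3.** *For every linkage $P$,*
$$\ln\Pr[P\text{ is feasible}]\ge-m(P)\ln2+0.06\,m_a(P)-m_c(P).$$

*Proof.* Suppose that a side edge entering $v$ leaves a vertex on $P$. That vertex is on a different path from $v$, and so is its root. Hence $v$ is crowded.

If $j$ side edges leave a vertex $u$ on $P$, feasibility requires that $k(u)$ exceed their $j$ exponents. This has probability at least $1/(j+1)\ge2^{-j}$. For different vertices $u$, these events concern the relative orders of disjoint sets of edges and are independent. They all hold with probability at least $2^{-m_c(P)}$. Fix exponents for which they do.

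The bits $\xi_u$ do not depend on the labels of side edges. Given all other labels, exactly one label makes a side edge $e$ quiet. Let $\pi_e$ be the probability of drawing that label. By Jensen's inequality, the conditional probability of feasibility satisfies
$$\mathbb E\prod_e\pi_e\ge\exp\Big(\sum_e\mathbb E\ln\pi_e\Big).$$
If $P$ enters $v$ from $b(v)$, its side edge has $\pi_e=1/2$. If $P$ enters from $a(v)$, then $\pi_e\ge2/5$.

Suppose that $P$ enters $v$ from $a(v)$ and that $v$ is not crowded. Then $b(v)$ is off $P$, and we claim that $\Pr[\xi_{b(v)}=1]\le3/10$.

*Case 1: the roots coincide.* The path through $v$ exits $w$ toward $a(v)$. The edge toward $b(v)$ has a larger exponent, so it is not quiet. The rest of the chain of $b(v)$ is off $P$ and has label 1 on its edges. Hence $\xi_{b(v)}=0$.

*Case 2: the roots differ.* Let $\rho$ be the root of $b(v)$. In the layer of $\rho$, the path through $v$ is on the chain of $a(v)$, which does not contain $\rho$. No other path contains $\rho$, because $v$ is not crowded. Thus the chain of $b(v)$ is off $P$ and $\xi_{b(v)}=\xi_\rho$. If $\rho$ has no parents, then $\xi_\rho=0$. If $\rho$ is a merge, then $\xi_\rho=1$ requires both entering edges to be quiet. Given all other labels, at most one label makes each of them quiet. This has probability at most $\frac12\cdot\frac35$.

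The claim follows, and for such a merge it gives
$$\mathbb E\ln\pi_e\ge0.7\ln\tfrac35+0.3\ln\tfrac25>-\ln2+0.06.$$
A crowded merge contributes at least $\ln\frac25-\ln2$, including its share of the cost of the exponents. This exceeds $-\ln2+0.06-1$. Summing over the merges proves the lemma. ∎

### (iii) Thinning the Linkage

The gain in Lemma 3 involves one path, whereas crowding involves two. Discarding most paths therefore makes the gain prevail.

**Proposition 1.** $R(H)\ge2^{-|A|}\,Z(H,A,S)^{1/100}$.

*Proof.* Write $Z=Z(H,A,S)$. We may assume $Z\ge1$. Draw a linkage $P$ from $A$ to $S$ with probability $(\lambda/2)^{m(P)}/Z$. Let $\bar m$ and $\bar m_a$ be the means of $m(P)$ and $m_a(P)$. The entropy of $P$, in natural units, is
$$\mathcal H(P)=\ln Z+\bar m\ln(2/\lambda).\tag{4}$$

We first show that $\bar m_a$ is a constant fraction of $\bar m$. Suppose that each merge $v$ independently selects $a(v)$ with probability $1/3$ and $b(v)$ otherwise. At most one linkage with terminals $S$ agrees with all selections. Hence the numbers $(1/3)^{m_a(P)}(2/3)^{m(P)-m_a(P)}$ sum to at most 1. Since entropy is at most cross-entropy,
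$$\mathcal H(P)\le\bar m\ln\tfrac32+\bar m_a\ln2.$$
Together with (4) and $Z\ge1$, this gives
$$\bar m_a\ge\bar m\,\frac{\ln(4/(3\lambda))}{\ln2}\ge0.4\,\bar m.$$

Let $\delta=1/100$. Form $T\subseteq S$ by keeping each terminal independently with probability $\delta$, and let $P_T$ consist of the paths ending in $T$. Expand $\mathcal H(P)$ by the chain rule, one path at a time. Dropping conditions can only increase entropy, so we obtain Shearer's inequality [3] in the form
$$\mathbb E_T\,\mathcal H(P_T)\ge\delta\,\mathcal H(P).$$
Furthermore,
$$\mathbb E\,m(P_T)=\delta\bar m,\qquad\mathbb E\,m_a(P_T)=\delta\bar m_a,\qquad\mathbb E\,m_c(P_T)\le\delta^2\bar m.$$
The last inequality holds because a merge remains crowded only if two specified paths are kept.

Let $p(P')$ be the probability that a linkage $P'$ is feasible. Let $Y_T$ be the sum of $p(P')$ over the linkages with terminals $T$ and sources contained in $A$. For each fixed $T$, Jensen's inequality gives
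$$\ln Y_T\ge\mathcal H(P_T)+\mathbb E_P\ln p(P_T).$$
Averaging over $T$ and applying Lemma 3 and (4), we get
$$\mathbb E_T\ln Y_T\ge\delta\big(\ln Z+\bar m\,(0.024-\ln\lambda-\delta)\big)\ge\delta\ln Z.$$

Thus, for some $T$ and some design, at least $Z^\delta$ of those linkages are feasible. At least a fraction $2^{-|A|}$ of them have the same sources, and Lemma 2 applies. ∎

### (iv) From Flows to Submasks

It remains to choose two parents per neuron while retaining many linkages. We count linkages with a permanent, using the following result of Gurvits and Samorodnitsky [6, Theorem 1.2], which builds on work of Schrijver [15].

Let $\varphi(y)=(1-y)\ln(1-y)$. If $M$ is a nonnegative square matrix and $D$ is a doubly stochastic matrix of the same size, then
$$\ln\operatorname{per}M\ge\sum_{u,v}\Big(D_{uv}\ln\frac{M_{uv}}{D_{uv}}+\varphi(D_{uv})\Big),\tag{5}$$
where entries with $D_{uv}=0$ contribute zero.

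**Proposition 2.** *If $n_0=r$, then there are a submask $H$ of $G$ with at most two parents per neuron and sets $A$ and $S$ such that*
$$\ln Z(H,A,S)\ge\frac{\kappa}{160000}-3r.$$

*Proof.* Let $f$ be an optimal flow for $\kappa$, divided by 400. We ignore vertices and edges without flow. For each neuron $v$, put
$$Q_{uv}=f_{uv}/f_v,\qquad q_v=1-\sum_uQ_{uv}^2.$$
Since $q_v\ge1-\max_uQ_{uv}$ and the first layer contributes at most $r$ to $\kappa$, we have
$$\sum_vf_vq_v\ge(\kappa-r)/400.\tag{6}$$

Form $H$ by letting each neuron $v$ draw two parents independently from the distribution $Q_{\cdot v}$. The two draws may coincide. An edge $uv$ is drawn twice with probability $Q_{uv}^2$. It is drawn exactly once, making $v$ a merge, with probability $2Q_{uv}(1-Q_{uv})$. Therefore
$$\mathbb E\,Z(H,A,S)=\sum_P\prod_{uv\in P}M_{uv},\qquad M_{uv}:=Q_{uv}\big(1+(\lambda-1)(1-Q_{uv})\big),$$
where $P$ ranges over the linkages of $G$ from $A$ to $S$.

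Let $\omega_v$ be the inflow minus the outflow of neuron $v$. Let $\nu=\sum_v\omega_v$. This is also the total flow leaving the inputs, so $0<\nu\le r$. Define matrices $M$ and $D$, indexed by the vertices, with the following nonzero entries:

| Position | $M$ | $D$ |
|---|---|---|
| $(v,v)$ for any vertex $v$ | $1$ | $1-f_v$ |
| $(u,v)$ for an edge $uv$ | $M_{uv}$ | $f_{uv}$ |
| $(v,i)$ for a neuron $v$ and an input $i$ | $\omega_v/r$ | $\omega_vf_i/\nu$ |

The matrix $D$ is doubly stochastic.

A nonzero term of $\operatorname{per}M$ consists of a linkage and a bijection from its terminals to its sources, with all other vertices fixed. A linkage with $j\le r$ paths has $j!\le r^j$ such bijections. Hence
$$\operatorname{per}M\le\sum_{A,S}\Big(\prod_{v\in S}\omega_v\Big)\mathbb E\,Z(H,A,S)\le2^re^r\max_{A,S}\mathbb E\,Z(H,A,S).\tag{7}$$

We now evaluate (5) one column at a time. The diagonal entry of column $v$ contributes $f_v\ln f_v-\varphi(f_v)$.

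For an input $i$, we use $-y\le\varphi(y)\le0$. Its column contributes at least $f_i\ln(\nu/r)-f_i$. The input columns thus contribute at least $\nu\ln(\nu/r)-\nu\ge-r$ in total.

The column of a neuron $v$ contributes exactly
$$\sum_uf_{uv}\ln\big(1+(\lambda-1)(1-Q_{uv})\big)-\Big(\varphi(f_v)-\sum_u\varphi(f_{uv})\Big).$$
Since $\ln(1+y)\ge y/2$ on $[0,1]$, the first sum is at least $f_vq_v/200$.

For the remaining part, we have $\varphi(y)=-y+\sum_{j\ge2}y^j/(j(j-1))$. We also have $1-\sum_uQ_{uv}^j\le(j-1)q_v$, by a union bound for the event that $j$ draws are not all equal. Consequently,
$$\varphi(f_v)-\sum_u\varphi(f_{uv})=\sum_{j\ge2}\frac{f_v^j\big(1-\sum_uQ_{uv}^j\big)}{j(j-1)}\le q_v\sum_{j\ge2}\frac{f_v^j}{j}\le q_vf_v^2\le\frac{f_vq_v}{400}.$$

The column of $v$ therefore contributes at least $f_vq_v/400$. By (5) and (6),
$$\ln\operatorname{per}M\ge\frac{\kappa-r}{160000}-r.$$
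Combining this with (7) proves the proposition. ∎

*Proof of the lower bound in Theorem 1.* We first reduce to $n_0=r$. Put algebraically independent weights on the first layer. A set of rows of that matrix is independent exactly when the corresponding neurons can be matched to distinct inputs [5]. Restricting to a column basis preserves the independent sets of rows. Hence every linkage can be rerouted, in its first edges only, to start at the $r$ inputs of that basis. Deleting the other inputs does not change $\tau$.

If $r\ge c\tau$, a matching in the first layer gives $2^{c\tau}$ regions. Otherwise, apply Propositions 1 and 2 and Lemma 1 to the reduced mask. They give a submask $H$ with
$$\ln R(H)\ge\frac1{100}\Big(\frac{\tau}{320000}-3r\Big)-r\ln2\ge\frac{\tau}{3.2\cdot10^7}-r\ge c\tau.$$
In both cases every neuron has at most two parents. ∎

## 5 Bounding Linear Regions with Flows

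The bounds in [16,2] count patterns one layer at a time. We group the neurons according to the dual of the flow problem instead. Each group then behaves like a forest with few inputs, which is the case we consider first.

**Lemma 4.** *Consider $n$ neurons arranged in a rooted forest. Suppose that each preactivation is an affine function of $z\in\mathbb R^d$ plus a multiple of the output of its parent, if it has one. Then there are at most $\Phi(3n,2d)$ regions.*

*Proof.* For an attained pattern $\sigma\in\{\pm1\}^n$, let $g_v^\sigma(z)$ be the affine function obtained by fixing the activations according to $\sigma$. It depends on $\sigma$ only through the nearest inactive proper ancestor of $v$, or the absence of one.

Choose $\gamma>0$ small enough that the polyhedron
$$\{z:\sigma_vg_v^\sigma(z)\ge\gamma\text{ for all }v\}$$
is nonempty for every attained $\sigma$. Every point of it has pattern $\sigma$. By the optimality conditions and Carathéodory's theorem, its point of least norm is also the point of least norm satisfying some set of at most $d$ of its constraints with equality.

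Record the neurons of those constraints, together with their signs. Also record the set $I$ of their nearest inactive proper ancestors. All neurons in $I$ are inactive, so the nearest inactive proper ancestor of a recorded neuron is its nearest proper ancestor in $I$. The record thus determines the equalities, then the point, and then $\sigma$. There are at most $\Phi(2n,d)\Phi(n,d)\le\Phi(3n,2d)$ records. ∎

*Proof of the upper bound in Theorem 1.* Fix a backbone $F$ attaining $\tau$. Let $\chi_{uv}=0$ for edges in $F$ and $\chi_{uv}=1$ otherwise. Then $\tau$ is the maximum of $\sum\chi_{uv}f_{uv}$ over flows. The dual of this linear program is
$$\min\sum_v\max\{0,\beta_v-\alpha_v\}\quad\text{subject to}\quad\beta_u\ge\alpha_v+\chi_{uv}\ \text{ for all edges }uv,$$
with $\beta_v\ge0$ for all vertices, $\alpha_v=0$ for inputs, and $\alpha_v$ unrestricted for neurons.

By total unimodularity there is an integral optimum. Raising $\beta_v$ to $\max\{\alpha_v,\beta_v\}$ preserves feasibility and cost, so we may assume $\alpha_v\le\beta_v$. The sets
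$$X_j=\{v:\alpha_v\le j<\beta_v\},\qquad j\in\mathbb Z,$$
then satisfy $\sum_j|X_j|=\tau$.

Call $\alpha_v$ the *level* of neuron $v$, and let $N_j$ be the number of neurons of level $j$. We count patterns from the highest level down. Fix $j\ge0$ and fix the signs of all neurons of level greater than $j$.

A parent $u$ of such a neuron has $\beta_u>j$. So $u$ either belongs to $X_j$ or is itself a neuron of level greater than $j$. By induction on the layers, the outputs of all neurons of level greater than $j$ are fixed affine functions of the outputs of $X_j$.

Now let $v$ have level $j$, and let $u$ be a parent of $v$. Then $\beta_u\ge j$, and there are two cases:

- If $\beta_u>j$, then $u$ belongs to $X_j$ or has level greater than $j$.
- If $\beta_u=j$, then $uv\in F$, and $u$ belongs to $X_{j-1}$ or has level $j$. This case occurs for at most one parent of $v$.

Hence the neurons of level $j$ form a forest as in Lemma 4, with the outputs of $X_{j-1}\cup X_j$ as $z$. Letting $z$ vary freely can only add patterns. Level $j$ therefore has at most
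$$\Phi\big(3N_j,\ 2|X_{j-1}|+2|X_j|\big)$$
patterns for each pattern of the higher levels.

The neurons of negative level are exactly those in $X_{-1}$. They have at most $2^{|X_{-1}|}=\Phi(|X_{-1}|,|X_{-1}|)$ patterns. Multiplying all these bounds and using (1) gives $R(G)\le\Phi(3N,4\tau)$.

If $4\tau\le3N$, the last inequality of the theorem follows from $\Phi(n,k)\le(en/k)^k$. Otherwise, $\Phi(3N,4\tau)=2^{3N}\le2^{4\tau}\le(eN/\tau)^{4\tau}$. ∎

## 6 Comparing Pruning Patterns

Theorem 1 and Lemma 1 immediately give a test that applies to any layered mask.

**Corollary 1.** *The value $\kappa$ is computable in polynomial time and satisfies*
$$c\,\kappa\le\log_2R(G)\le8\kappa\log_2(eN/\kappa).$$
*In particular, a family of masks supports $2^{\Omega(N)}$ regions if and only if $\kappa=\Omega(N)$.*

In the following three cases, we assume $n$ inputs and $L$ layers of width $n$. The bound in [2, Theorem 1] is then at most $2^{nL}$.

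**Regular masks.** Two connections per row and column suffice, no matter where they are placed.

**Corollary 2.** *If every weight matrix keeps exactly $\Delta\ge2$ entries in each row and column, then $R(G)\ge2^{cnL/2}$. If $\Delta=1$, then $R(G)\le(eL)^{4n}$.*

*Proof.* For $\Delta\ge2$, the flow with value $1/\Delta$ on every edge gives $\kappa\ge nL/2$. For $\Delta=1$, all edges after the first layer form a backbone, and $\tau=n$. ∎

All these masks have full generic rank in every layer, including those with $\Delta=1$.

**Random masks.** The same lower bound holds in the random model of [2].

**Corollary 3.** *Suppose that each weight of layer $l$ is kept independently with probability $p_l\ge100/n$. Then $R(G)\ge2^{cnL/2}$ with probability at least $1-Le^{-n/2}$.*

*Proof.* Take two sets of at least $n/4$ vertices in consecutive layers. The number of edges between them has mean $\mu\ge6.25n$. By the Chernoff bound, it is at most $n$ with probability at most $e^{-(\mu-n)^2/(2\mu)}\le e^{-2.2n}$. There are at most $L4^n$ such pairs. With the stated probability, every pair is joined by more than $n$ edges, and hence by an edge outside any given backbone.

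Fix a backbone $F$. Delete its edges and any set of fewer than $n/2$ vertices. At least $n/4$ inputs remain. If at least $n/4$ vertices of a layer are reachable from the remaining inputs, then fewer than $n/4$ vertices of the next layer lack an edge outside $F$ from them. So at least $n/4$ vertices of the next layer are reachable too.

Thus no such deletion separates $V_0$ from $V_L$. By Menger's theorem, there are at least $n/2$ disjoint paths from $V_0$ to $V_L$ that avoid $F$. Hence $\tau\ge nL/2$. ∎

For these densities and for $L\le e^{n/2}/2$, the expectation of $R(G)$ is at least $2^{cnL/2-1}$. No refinement of the bound in [2] can then gain more than a constant factor in the exponent.

**Triangular masks.** For other masks, ranks are far from the truth. Suppose that neuron $i$ of each layer keeps its connections from vertices $1,\dots,i$ of the preceding layer. More than half of the weights survive. For generic weights, all weight matrices and their products are invertible.

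When all ranks equal $n$, the recurrence of [2] gives at least $2^{(n-1)L}$. Indeed, its terms with at most $\lfloor n/2\rfloor$ inactive neurons keep the dimension at least $\lfloor n/2\rfloor$, and their binomial coefficients sum to at least $2^{n-1}$ in every layer.

**Corollary 4.** *The triangular mask satisfies $R(G)\le(3nL+1)^{2n(n+1)}$.*

*Proof.* Take the diagonal edges after the first layer as the backbone. Each other edge after the first layer increases the index of the neuron. A path through neuron $i$ of the first layer therefore has at most $1+n-i$ edges outside the backbone. Summing over $i$ gives $\tau\le n(n+1)/2$. Now use $\Phi(3N,4\tau)\le(3N+1)^{4\tau}$. ∎

For a fixed width $n\ge2$, this mask supports polynomially many regions in $L$, while every regular mask of degree two supports exponentially many.

## 7 Conclusion

We have measured how far bounds on the linear regions of pruned networks can be improved. First, every layered mask supports exponentially many regions in its flow rank, even if only two incoming weights per neuron are used. Second, the flow rank gives an upper bound whose exponent is larger by a factor of $O(\log(eN/\tau))$, so one linear program estimates the exponent for any such mask. Third, when the widths and the input dimension are equal, the rank bound of Cai et al. has the right exponent up to a constant for the regular and random masks above, but it misses the collapse caused by triangular ones.

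Our lower bound is a statement about orders of growth. Its constant is very small and its weights have widely separated magnitudes, so it does not predict the number of regions or the accuracy of a trained network. We leave open whether it can be attained with moderate weights, and whether another efficiently computable parameter determines the exponent of every mask within a constant factor.
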